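# ON THE MAJORIZED KERNELS OF ORTHOGONAL POLYNOMIAL DELTA ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The criterion of Delgado and Vidal for universal asymptotic unbiasedness requires the absolute values of the kernels to define uniformly bounded operators. We determine how far this requirement reaches for the orthogonal polynomials of a measure on $[0,1]$. If the $L_2$ norms of these operators are at most $L$ in all degrees, then the occupancy dimension of the measure is at most $1-c/L$. This dimension counts the histogram bins of non-negligible mass, and it dominates the Hausdorff and packing dimensions. Purely atomic examples show that the order $1/L$ is optimal for the occupancy dimension. We also construct measures of Hausdorff dimension arbitrarily close to one whose norms in degree $m$ are $O(\sqrt{\log\log m})$.

**Keywords:** Delta estimators; Universal unbiasedness; Christoffel–Darboux kernel; Singular measures; Lower bounds.

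## 1. INTRODUCTION

Let $\mu$ be a probability measure on $[0,1]$ with infinite support, and let $p_0,p_1,\dots$ be its orthonormal polynomials. For a sample $X_1,\dots,X_n$ with density $f$ relative to $\mu$, the orthogonal polynomial estimator of $f$ is

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_m(x,X_i),\qquad K_m(x,y)=\sum_{j<m}p_j(x)p_j(y).$$

Its expectation $\alpha_m(f)$ is the projection of $f$ on the space $\mathcal P_m$ of polynomials of degree less than $m$.

Delgado and Vidal (1999, Theorem 1) give four conditions, A.1 to A.4, under which a delta estimator is asymptotically unbiased for every $f\in L_p(\mu)$. The first is the uniform boundedness of the majorized operators

$$\lfloor\alpha\rfloor_m(f;x)=\int|K_m(x,y)|f(y)\,\mu(dy).$$

Their Proposition 7 specializes the criterion to orthonormal systems, and they suggest applying it to polynomials through the Christoffel–Darboux formula. In that case A.1 says that

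$$\Lambda(\mu)=\sup_{m\ge1}\Lambda_m(\mu)<\infty,\qquad\text{where }\Lambda_m(\mu)=\|\lfloor\alpha\rfloor_m\|_{L_2(\mu)}.$$

We ask how spread out a measure with this property can be.

Earlier work deals mainly with the Lebesgue constants, which are the corresponding $L_1$ norms and are at least $\Lambda_m$. They are unbounded when the support is an interval (Faber, 1914) and when the system is uniformly bounded (Olevskii, 1975). Tao (2026) gives sharp local bounds for the analogous problem in interpolation. Obermaier (2003) and Obermaier and Szwarc (2008) obtain bounded Lebesgue constants, and hence $\Lambda<\infty$, for certain measures carried by a geometrically convergent sequence. Heilman, Owrutsky and Strichartz (2011) examine the kernels of self-similar measures numerically. We know of no earlier result that relates $\Lambda$ to the dimension of an arbitrary measure.

The appropriate dimension ignores regions of negligible mass. For $\eta=2^{-j}$, let $\mathcal N(\eta,w)$ be the number of dyadic intervals of length $\eta$ whose mass is at least $w$.

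**Definition 1** *The occupancy dimension of $\mu$ is*

$$D(\mu)=\limsup_{\eta\to0}\frac{\log\mathcal N(\eta,\eta^2)}{\log(1/\eta)}.$$

The intervals not counted have total mass at most $\eta$. By the Borel–Cantelli lemma, $\mu$ is therefore carried by countably many sets of upper box dimension at most $D(\mu)$. Hence

$$\dim_H\mu\le\dim_P\mu\le D(\mu)\le1,$$

where $\dim_H\mu$ and $\dim_P\mu$ are the least Hausdorff and packing dimensions of a set of full measure.

Our main result is that the supremum of $D(\mu)$ under the constraint $\Lambda(\mu)\le L$ is $1-\Theta(1/L)$ as $L\to\infty$. Section 2 states the lower bound for $\Lambda$, and Section 3 gives the matching examples. All proofs are collected in Section 4. Unless otherwise stated, $c$ and $C$ are positive absolute constants.

## 2. A LOWER BOUND FOR THE MAJORIZED OPERATORS

The following theorem assumes no regularity of $\mu$ and no bound on its polynomials.

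**Theorem 1** *If $\Lambda(\mu)\le L$, then for all sufficiently small dyadic $\eta$,*

$$\mathcal N\big(\eta,\exp(-\eta^{-c/L})\big)\le\eta^{-1+c/L}.$$

*In particular, $\Lambda(\mu)\ge c/(1-D(\mu))$.*

**Corollary 1** *If $D(\mu)=1$, then $\{\lfloor\alpha\rfloor_m\}_{m\ge1}$ is unbounded in every $L_p(\mu)$, $1\le p<\infty$. Moreover, some probability density $f$ satisfies $\sup_m\|\alpha_m(f)-f\|_{L_1(\mu)}=\infty$.*

**Remark 1** *The corollary covers every measure with an absolutely continuous part and every singular measure of packing dimension one. By the first assertion of Theorem 1, its conclusions also hold when all dyadic intervals of length $\eta$ have mass at least a fixed power of $\eta$. This includes every doubling measure on $[0,1]$, however small its Hausdorff dimension, and many discrete measures.*

**Remark 2** *For $p=2$ the estimator is always asymptotically unbiased, so Theorem 1 limits the criterion. For $p=1$ it limits the estimator itself. Both statements concern the full sequence of degrees.*

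**Remark 3** *The proof is a deterministic version, on finitely many scales, of the comparison between the Lyapunov exponent and the density of states in Kotani theory; see Simon (1983) and Deift and Simon (1983). The link between dimension and growth of solutions goes back to Jitomirskaya and Last (1999). The bound on $\Lambda$ enters through a Carleson measure estimate, Lemma 2.*

## 3. SHARPNESS OF THE LOWER BOUND

Fix an integer $k\ge2$. The *cell* of generation $0$ is $[0,1)$. The left half of each cell $Q$ is divided into $2^{k-1}$ equal cells, the *children* of $Q$. The open right half is the *gap* of $Q$. Thus generation $g$ consists of $2^{(k-1)g}$ dyadic intervals of length $2^{-kg}$. They define a Cantor set $E$ of dimension $1-1/k$. Let $\sigma$ be the probability measure on $E$ that gives equal mass to the cells of each generation.

**Theorem 2** *For every $k\ge2$ there is a purely atomic probability measure $\mu$ on $[0,1]$ such that*

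$$\Lambda(\mu)\le Ck\qquad\text{and}\qquad\mu(Q)\ge|Q|/64\ \text{ for every cell }Q.$$

*Hence $D(\mu)\ge1-1/k$. The kernels $K_m$ satisfy all the conditions A.1 to A.4 of Delgado and Vidal with $p=2$.*

Theorems 1 and 2 together give the exact order.

**Corollary 2** *For all sufficiently large $L$,*

$$1-\frac CL\le\sup\{D(\mu):\Lambda(\mu)\le L\}\le1-\frac cL.$$

The construction can also retain the Cantor measure, at the price of a very slowly growing bound.

**Theorem 3** *For every $k\ge2$ and $\varepsilon>0$ there is a purely atomic measure $\nu$ on $[0,1]$, of mass at most $\varepsilon$, such that the normalization $\mu$ of $\sigma+\nu$ satisfies*

$$\dim_H\mu=1-1/k,\qquad\Lambda_m(\mu)=O\big(\sqrt{\log\log m}\,\big).$$

*The implied constant depends on $k$ and $\varepsilon$.*

**Remark 4** *The supports of these measures contain intervals. So $D(\mu)$ cannot be replaced by the dimension of the support in Theorem 1.*

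**Remark 5** *The atoms lie in the gaps of $E$, as in an example of Lacey, Sawyer and Uriarte-Tuero (2012) for the two-weight Hilbert transform. Here each gap receives infinitely many atoms, whose masses are selected by a fixed point argument so as to serve all degrees at once.*

**Remark 6** *Corollary 2 is a statement about $D$. We do not determine whether $\Lambda(\mu)<\infty$ is compatible with $\dim_H\mu>0$.*

## 4. PROOFS

### 4.1. PRELIMINARIES

This subsection applies to any finite measure with compact infinite support. Neither an affine change of variable nor a constant factor in $\mu$ affects $\Lambda_m$. We write $X\asymp Y$ for $cY\le X\le CY$.

Let $a_m>0$ be the off-diagonal recurrence coefficients. For $z$ outside the support, put

$$q_j(z)=\int\frac{p_j(t)}{t-z}\,\mu(dt),\qquad K_m(z)=\sum_{j<m}|p_j(z)|^2,\qquad R_m(z)=\sum_{j\ge m}|q_j(z)|^2.$$

Thus $R_m(z)$ is the squared distance from $1/(t-z)$ to $\mathcal P_m$. Orthogonality and Parseval's identity give

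$$\int\frac{p_jp_l}{t-z}\,d\mu=p_j(z)q_l(z)\quad(j\le l),\qquad\int\frac{p_m^2\,d\mu}{|t-z|^2}=|q_m|^2K_m+|p_m|^2R_m.\tag1$$

For $z=x+i\eta$ with $\eta>0$ and $m\ge1$, the recurrence gives the standard Green and Wronskian identities

$$\eta K_m=a_m\operatorname{Im}(p_m\bar p_{m-1}),\quad\eta R_m=-a_m\operatorname{Im}(q_m\bar q_{m-1}),\quad a_m(p_{m-1}q_m-p_mq_{m-1})=1.\tag2$$

The function $G_m=p_mq_m$ has positive imaginary part. By (2), the functions

$$A_m=\frac{\eta K_m}{|p_m|^2}=-a_m\operatorname{Im}\frac{p_{m-1}}{p_m},\qquad B_m=\frac{\eta R_{m+1}}{|q_m|^2}=-a_{m+1}\operatorname{Im}\frac{q_{m+1}}{q_m}$$

are positive and harmonic in the upper half-plane. Define

$$T_m=\eta^2K_mR_m,\qquad d_m=\eta\operatorname{Im}G_m\le1,\qquad s_m=\log\Big(1+\frac\eta{A_m}\Big)+\log\Big(1+\frac\eta{B_m}\Big).$$

**Lemma 1** *For $m\ge1$ we have $T_m\le1/4$ and $s_m\ge4d_m$. If $T_m\le\tau:=e^{-8}/2$, then $s_m\ge8d_m$.*

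**Proof.** Put $S=A_m+B_m+\eta$, $\xi=A_m/S$ and $\zeta=\eta/S$. By (1), $\operatorname{Im}G_m=|G_m|^2S$, so $\theta:=|G_m|^2S^2\le1$. Substitution gives

$$T_m=\theta\xi(1-\xi),\qquad d_m=\theta\zeta,\qquad s_m=\int_\xi^{\xi+\zeta}\frac{dv}{v(1-v)}\ge4\zeta.$$

This proves everything except the last assertion when $\theta>1/2$. In that case $v(1-v)\le2\tau+v-\xi$. Hence $s_m\ge\log(1+\zeta/(2\tau))\ge\zeta\log(1+1/(2\tau))\ge8\zeta$. ■

Fix $m$, and let $u=\sqrt{a_m}\,(p_m,p_{m-1})^\top$. The Christoffel–Darboux formula reads $(x-y)K_m(x,y)=\det(u(x),u(y))$. For a bounded weight $w\ge0$, put $W[w]=\int w\,uu^\top d\mu$, and write $W(I)=W[1_I]$. Then

$$\det W[w]=\frac12\iint(x-y)^2K_m(x,y)^2w(x)w(y)\,\mu(dx)\mu(dy).\tag3$$

The function $\phi=\sqrt w\,\big|W[w]^{-1/2}u\big|$ satisfies $\|\phi\|_{L_2(\mu)}^2=2$ and

$$|x-y|\,|K_m(x,y)|\sqrt{w(x)w(y)}\le\sqrt{\det W[w]}\;\phi(x)\phi(y).\tag4$$

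If $W[w]$ is singular, (4) holds almost everywhere with $\phi=0$.

Let $\Pi_z(t)=\eta/|t-z|^2$. With $\mathbf p=(p_m(z),p_{m-1}(z))^\top$ and $\mathbf q$ defined likewise, (1) and (2) give

$$W[\Pi_z]=a_m\operatorname{Im}(\mathbf p\mathbf q^\top)=a_m(\operatorname{Re}\mathbf p,\operatorname{Im}\mathbf p)(\operatorname{Im}\mathbf q,\operatorname{Re}\mathbf q)^\top.$$

Taking determinants and using (2), we obtain

$$\det W[\Pi_z]=T_m(z)\le\tfrac14,\qquad\det W(I)\le\tfrac14|I|^2\quad\text{for every interval }I.\tag5$$

The second bound holds because $1_I\le|I|\,\Pi_z$ when $z$ lies at height $|I|/2$ above the midpoint of $I$.

### 4.2. PROOFS OF SECTION 2

**PROOF OF THEOREM 1.**

The hypothesis is used only through the next lemma.

**Lemma 2** *For every interval $I$ of length $\ell$,*

$$\int_I\int_0^\ell T_m(x+i\eta)\,\frac{d\eta}\eta\,dx\le C\Lambda_m\ell.$$

**Proof.** Let $z_0$ lie at height $\ell$ above the midpoint of $I$. We claim that

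$$\int_I\int_0^\ell\Pi_z(s)\Pi_z(t)\,\frac{d\eta}\eta\,dx\le\frac{C\ell\sqrt{\Pi_{z_0}(s)\Pi_{z_0}(t)}}{|s-t|}.$$

By scaling and symmetry, take $z_0=i$ and $|s|\le|t|$. If $|t|\le2$, extend the integral to the whole half-plane, where it equals $\pi^2/(2|s-t|)$. If $|t|>2$, then $\Pi_z(t)/\eta\le C/(|t|\,|s-t|)$ on the box, while the area integral of $\Pi_z(s)$ over the box is at most $C/(1+s^2)$. This proves the claim.

By (3), (5), the claim, and (4) with $w=\Pi_{z_0}$, the integral in the lemma is at most

$$C\ell\iint|K_m(s,t)|\phi(s)\phi(t)\,\mu(ds)\mu(dt)\le C\Lambda_m\ell.\qquad■$$

*Step 1: a monotone quantity.* Fix $N\ge2$ and put $H=\sum_{m=1}^{N-1}s_m$. The sum telescopes:

$$e^H=\frac{K_NR_1}{R_N}=|p_Np_{N-1}|^2\,\frac{|G_0|^2}{|G_{N-1}|^2}\,\frac{A_NB_0}{\eta B_{N-1}}.\tag6$$

We have $|\eta\,\partial_\eta\log v|\le1$ when $v$ is positive and harmonic, by Harnack's inequality. The same holds for $v=|G_j|$, by the Schwarz–Pick lemma. Moreover,

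$$\eta\,\partial_\eta\log|p_n|=\sum_{p_n(\xi)=0}\frac{\eta^2}{|z-\xi|^2}=\sum_{m<n}d_m+O(1).$$

Indeed, setting $a_n=0$ in the Jacobi matrix changes its resolvent by an operator of rank at most two and norm at most $2/\eta$. Comparing the traces of the two resolvents over $\mathcal P_n$ gives the last equality.

Thus $|\eta\,\partial_\eta H-4\sum_{m=1}^{N-1}d_m|\le C_0$ for an absolute constant $C_0$. By Lemma 1, the function $\Psi=(H+C_0)/\eta$ satisfies

$$-\partial_\eta\Psi\ge\frac1{2\eta^2}\sum_{m=1}^{N-1}s_m1_{\{T_m\le\tau\}}\ge0.\tag7$$

For $x\in[0,1]$ we have $d_m(x+i)\ge1/2$. Therefore $\Psi(x+i\eta)\ge\Psi(x+i)\ge N$ for $\eta\le1$.

*Step 2: growth across scales.* For a dyadic interval $I\subset[0,1]$, put $\Psi_I=\inf_{x\in I}\Psi(x+i|I|)$. Let $k=\lceil C_1L\rceil$, with $C_1$ a large absolute constant, and divide $I$ into $2^k$ equal intervals $I'$. By (7), each satisfies $\Psi_{I'}\ge\Psi_I$. We claim that if $\ell=|I|\ge2C_0/N$, then

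$$\Psi_{I'}\ge16\,\Psi_I\quad\text{for at least half of the intervals }I'.\tag8$$

Take $z_0$ as in Lemma 2. Give the box $I\times[2^{-k}\ell,\ell]$ the probability measure proportional to $dx\,d\eta/\eta$. Call a point $z$ of the box *bad for $m$* if

$$T_m(z)>\tau,\quad\text{or}\quad A_m(z)>bA_m(z_0),\quad\text{or}\quad B_m(z)>bB_m(z_0).$$

By the Poisson representation, a positive harmonic function $v$ satisfies $\int_Iv(x+i\eta)\,dx\le C\ell v(z_0)$ for $\eta\le\ell$. Together with Lemma 2, this bounds the probability of being bad for $m$ by $CL/k+C/b$. This is at most $1/4$ for suitable absolute constants $b\ge1$ and $C_1$.

At a point that is not bad for $m$, concavity of the logarithm gives $s_m(z)/\eta\ge s_m(z_0)/(b\ell)$. Choose $m$ at random with probabilities $s_m(z_0)/H(z_0)$. By Markov's inequality, for at least half of the points $x\in I$, the conditional probability of being bad given $x$ is at most $1/2$. For those $x$, integrating (7) gives

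$$\Psi(x+i2^{-k}\ell)\ge\frac{k\log2}{4b}\,\frac{H(z_0)}\ell\ge\frac{k\log2}{8b}\,\Psi_I.$$

The last step uses $H(z_0)+C_0\ge\ell N\ge2C_0$. By Harnack's inequality for $A_m$ and $B_m$, the left side varies by at most a constant factor as $x$ ranges over an interval $I'$. Since $L\ge1$, a large $C_1$ yields (8).

*Step 3: counting.* Fix a small dyadic $\eta$, and put

$$\epsilon=\frac1{8k},\qquad N=\lceil\eta^{\epsilon-1}\rceil,\qquad n=\Big\lfloor\frac{\log_2(1/\eta)}{2k}\Big\rfloor.$$

Since $2^{-kn}\ge\sqrt\eta\ge2C_0/N$, we may apply (8) through $n$ successive subdivisions of $[0,1]$. For a uniformly distributed point, the number of subdivisions that gain the factor $16$ stochastically dominates a binomial $(n,1/2)$ variable. By Hoeffding's inequality, this number is at least $n/4$ outside an exceptional set of length at most $e^{-n/8}\le2\eta^{\epsilon/2}$. The exceptional set is a union of dyadic intervals of length $2^{-kn}$.

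For non-exceptional $x$, monotonicity gives $H(x+i\eta)+C_0\ge\eta2^nN\ge\eta^{-3\epsilon}/2$. Also, (6), $T_N\le1$ and $R_1\le\eta^{-2}$ give $e^H\le\eta^{-4}R_N^{-2}$. Hence, for small $\eta$,

$$R_N(x+i\eta)\le\exp(-\eta^{-2\epsilon}).\tag9$$

List in order the non-exceptional dyadic intervals of length $\eta$ and mass at least $\exp(-\eta^{-\epsilon})$. Retain every tenth one, starting with the first, and call them $I_1,\dots,I_r$. Let $y_j$ be the midpoint of $I_j$, and put

$$\varphi_j(t)=\eta\operatorname{Im}\frac1{t-y_j-i\eta}.$$

Then $\varphi_j\ge4/5$ on $I_j$, and $0\le\varphi_j\le(9|l-j|)^{-2}$ on $I_l$ for $l\ne j$. So the matrix of $\mu$-averages of $\varphi_j$ over $I_l$ is diagonally dominant with margin at least $1/2$.

By (9), each $\varphi_j$ can be replaced by an element of $\mathcal P_N$ while changing each average by at most $\exp\big((\eta^{-\epsilon}-\eta^{-2\epsilon})/2\big)=o(\eta)$. As $r\le1/\eta$, the matrix remains invertible. The $r$ polynomials are therefore linearly independent, and $r\le N$. Consequently

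$$\mathcal N\big(\eta,\exp(-\eta^{-\epsilon})\big)\le10N+2\eta^{\epsilon/2-1}\le\eta^{\epsilon/4-1}$$

for small $\eta$. Since $\epsilon\asymp1/L$, the theorem follows. ■

**PROOF OF COROLLARY 1.**

The kernel $|K_m|$ is symmetric, so $\lfloor\alpha\rfloor_m$ has the same norm on $L_p$ and on its dual. By the Riesz–Thorin theorem this norm is at least $\Lambda_m$, and $\sup_m\Lambda_m=\infty$ by Theorem 1.

On $L_1$, the operators $\alpha_m$ and $\lfloor\alpha\rfloor_m$ have equal norms. The Banach–Steinhaus theorem gives $f\in L_1$ with $\sup_m\|\alpha_m(f)\|_{L_1}=\infty$. After normalization, its positive or its negative part is the required density. ■

### 4.3. PROOFS OF SECTION 3

We first treat a single gap, rescaled to $(-1,1)$, and then all gaps together.

Let $\rho$ be a finite measure with compact infinite support and $\rho((-1,1))=0$. Let $F_m(z,w)$ be the reproducing kernel of $\mathcal P_m$ in $L_2(\rho)$, and put $F_m(z)=F_m(z,z)$. Let $F_m^w(z)$ be the corresponding diagonal kernel of $\mathcal P_{m-1}$ for the measure $|x-w|^2\rho(dx)$. The kernel of the zero space is zero. Maximizing $|P(z)|^2$ over unit vectors $P\in\mathcal P_m$ that vanish at $w$ gives

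$$|z-w|^2F_m^w(z)=F_m(z)-|F_m(z,w)|^2/F_m(w).\tag{10}$$

Let $U=\{|z|\le1/2\}$ and $J=[0,\delta]$, where $0<\delta\le1/10$. Until $\delta$ is fixed, constants do not depend on it. We write $\operatorname{osc}$ for the oscillation on $J$.

**Lemma 3** *Let $y\in J$, $m\ge1$, $M\ge2$ and $e_m=F_m(\cdot,y)/F_m(y)$.*

(a) *$F_m^y\le\frac54F_{m-1}$, and $\frac12F_m\le F_m(y)|e_m|^2\le F_m$ on $U$.*

(b) *For $m\ge2$ and $z,w\in U$, we have $F_m^w\asymp F_m^y$ and $F_m^y(z)/F_m^y(y)\asymp F_m(z)/F_m(y)$.*

(c) *If $1\le l\le m$ and $F_m^y(y)\le MF_l(y)$, then $\operatorname{osc}\log(F_m/F_l)\le C+C\delta\log M$. In particular, $\operatorname{osc}\log(F_{l+1}/F_l)\le C$.*

(d) *If $F_m(y)\int x^{-2}d\rho\le M$, then $\operatorname{osc}\log F_m\le C+C\delta\log M$ and $\int F_m(x)x^{-2}d\rho\le C\log M$.*

**Proof.** (a) The first inequality holds because $(x-y)^2\ge4/5$ on the support. The others follow from (10) and $|z-y|^2\le0.36$. In particular, $e_m$ has no zero in $U$.

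(b) The measures $|x-w|^2\rho$ and $|x-y|^2\rho$ are comparable. Also, (10) gives $F_m^y(z)F_m(y)=F_m^z(y)F_m(z)$.

(c) The polynomial $e_l-e_m$ vanishes at $y$ and has squared norm $1/F_l(y)-1/F_m(y)$. By (a) and (b), on $U$ we have

$$|e_l-e_m|^2\le F_m^y/F_l(y)\le CM|e_m|^2.$$

So the harmonic function $\log|e_l/e_m|$ is at most $\log(CM)$ on $U$ and vanishes at $y$. By Harnack's inequality its modulus on $J$ is at most $C\delta\log(CM)$. Now use (a). The particular case has $M=2$, again by (a).

(d) The polynomial $(e_m-1)/(x-y)$ belongs to $\mathcal P_m$ and has squared norm at most $CM/F_m(y)$. Hence $|e_m-1|^2\le CM|e_m|^2$ on $U$, and the first assertion follows as in (c).

For the second, use the notation of Section 4.1 for $\rho$ at the point $y$. By (1), the rank one matrix $(p_jq_l)_{j\le n\le l}$ is a submatrix of multiplication by $1/(x-y)$. Its norm is $(K_{n+1}R_n)^{1/2}$, so $K_{n+1}R_n\le2$. Therefore $R_n\le3R_0/(1+R_0K_{n+1})$, and (1) gives

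$$\int\frac{F_m(x)\,\rho(dx)}{(x-y)^2}=\sum_{n<m}(q_n^2K_n+p_n^2R_n)\le2\sum_{n<m}p_n^2R_n\le6\log(1+R_0K_m)\le C\log M.\qquad■$$

The atoms will be placed at $x_j=\delta\{j\sqrt2\}$, $j\ge1$, where the braces denote the fractional part. These points satisfy $|x_i-x_j|\ge\delta/(4|i-j|)$. So if $j$ and $r\ge1$ other indices $i$ form a block of consecutive integers, then

$$1\ge\prod_i|x_j-x_i|\ge r!\Big(\frac\delta{8r}\Big)^r\ge\Big(\frac\delta{22}\Big)^r.\tag{11}$$

Put $\omega_n(x)=\prod_{j\le n}(x-x_j)$. Let $F_{m,n}$ be the kernel of $\mathcal P_{m-n}$ for the measure $\omega_n^2\rho$, equal to zero if $m\le n$. Given a mass $t_n>0$, define

$$b_n(m)=t_n\,\omega_{n-1}(x_n)^2F_{m,n-1}(x_n).$$

This sequence is nondecreasing in $m$ and starts at $0$. It tends to infinity because $x_n$ is outside the support of $\rho$.

Call $m$ a *threshold* for $n$ if $b_n(m-1)\le1\le b_n(m)$. Consecutive orthogonal polynomials have no common zero, so the thresholds form a set of at most three consecutive integers. Let $m_n$ be the smallest. Let $\Theta_{n+1}$ be the convex hull of the numbers

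$$\frac{\delta^3\,b_n(m)}{\omega_n(x_{n+1})^2F_{m,n-1}(x_{n+1})},\qquad m\text{ a threshold for }n.$$

We say that the masses are *tuned* if $t_{n+1}\in\Theta_{n+1}$ for all $n\ge1$.

**Lemma 4** *There is an absolute $\delta>0$ with the following properties. Suppose $M\ge2$ and $\int x^{-2}d\rho\le Mt_1$.*

(a) *If $t_j\in\Theta_j$ for $2\le j\le n$, then*

$$\Theta_{n+1}\subset\big[M^{-1/2}\delta^{4n}t_1,\;M^{1/2}2^{-n}t_1\big].\tag{12}$$

(b) *Let $\mu$ be $\rho$ plus tuned masses $t_j$ at the points $x_j$. Let $K_m$ and $W$ refer to $\mu$, and put $\kappa_j=t_jK_m(x_j,x_j)$. Then*

$$\int_{[-3,1]}K_m(x,x)\,\mu(dx)\le C\log M\qquad\text{if }m<m_1,$$

$$\sum_j\kappa_j(1-\kappa_j)\le C\quad\text{and}\quad\det W(J)\ge c\qquad\text{if }m\ge m_1.$$

**Proof.** *Step 1: the kernels at successive thresholds.* Write $F\sim F'$ when $\operatorname{osc}\log(F/F')\le C$. Put $\Phi_n=F_{m_n,n-1}/b_n(m_n)$. The definitions and the particular case of Lemma 3(c) give, for every $t_{n+1}\in\Theta_{n+1}$,

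$$t_n\omega_{n-1}(x_n)^2\Phi_n(x_n)=1,\qquad t_{n+1}\omega_n(x_{n+1})^2\Phi_n(x_{n+1})\asymp\delta^3.\tag{13}$$

Since $b_n(m_n-1)<1$, the same particular case gives

$$F_{m,n-1}\le C\Phi_n\ \text{ on }J\qquad(m<m_n).\tag{14}$$

By Lemma 3(a) and (14), $F_{m_n,n}\le C\Phi_n$ on $J$. Hence $b_{n+1}(m_n)\le C\delta^3<1$ for small $\delta$, and $m_{n+1}>m_n$.

For $m_n\le m<m_{n+1}$, the inequality $b_{n+1}(m)<1$ and (13) give

$$F_{m,n}(x_{n+1})\le C\delta^{-3}F_{m_n,n-1}(x_{n+1}).$$

Apply Lemma 3(b),(c) to $\omega_{n-1}^2\rho$ with $y=x_{n+1}$. As $\delta\log(1/\delta)$ is bounded, we get $F_{m,n-1}\sim\Phi_n$. The particular case of (c) extends this to $m=m_{n+1}$, and then (b) gives $\Phi_{n+1}\sim\Phi_n$. Evaluating at $x_n$ and at $x_{n+1}$, we obtain on $J$

$$F_{m,n-1}\asymp b_n(m)\Phi_n\quad(m_n\le m<m_{n+1}),\qquad\Phi_{n+1}\asymp\delta^{-3}\Phi_n.\tag{15}$$

By (11), (13) and (15),

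$$(c\delta^3)^n\le t_{n+1}\Phi_1(x_{n+1})\le(C\delta)^n.\tag{16}$$

If $m_1=1$, then $\Phi_1=1/t_1$. Otherwise Lemma 3(d) applies to $F_{m_1-1}$ with $y=x_1$, and $F_{m_1}\sim F_{m_1-1}$. In both cases $cM^{-1/2}\le t_1\Phi_1\le CM^{1/2}$ on $J$ for small $\delta$. With (16), this proves (a).

Suppose $m<m_1$. On the diagonal $K_m\le F_m$. So (14) and (16) give $\sum_j\kappa_j\le C$, and Lemma 3(d) bounds the contribution of $\rho$. This proves the first assertion of (b).

*Step 2: the numbers $\kappa_j$.* Now let $m_n\le m<m_{n+1}$, and put

$$w_j=t_j\Phi_n(x_j)\prod_{r\le n,\;r\ne j}(x_j-x_r)^2.$$

By (11), (13) and (15), for small $\delta$,

$$w_i\ge16^{n-i}\quad(i\le n),\qquad w_j\le16^{n-j}\quad(j>n),\qquad w_{n+1}\asymp\delta^3.$$

We fix $\delta$ at this point and absorb it in the constants.

Let $h=F_{m,n-1}(\cdot,x_n)/F_{m,n-1}(x_n)^{1/2}$. Then $\omega_{n-1}h$ is a unit vector of $L_2(\rho)$. By Lemma 3(a) and (15), $h^2\asymp b_n(m)\Phi_n$ on $J$, where $b_n(m)\ge1$. For $i\le n$, define

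$$\psi_i(x)=\frac{\omega_n(x)h(x)}{\sqrt{t_i}\,(x-x_i)\,\omega_n'(x_i)h(x_i)}\in\mathcal P_m.$$

Write $\widehat P_j=\sqrt{t_j}P(x_j)$, and let $\|\cdot\|_\rho$ and $\|\cdot\|_\mu$ be the $L_2$ norms. Among the first $n$ coordinates of $\psi_i$, the $i$-th equals $1$ and the others vanish. For $j>n$,

$$\|\psi_i\|_\rho^2\le\frac C{w_i},\qquad t_j\psi_i(x_j)^2\asymp\frac{w_j}{w_i(x_j-x_i)^2}\le C4^{i-j},\qquad t_{n+1}\psi_n(x_{n+1})^2\ge c.\tag{17}$$

Recall that $\kappa_j=\max_{P\in\mathcal P_m}\widehat P_j^2/\|P\|_\mu^2$. Testing with the $\psi_i$ gives

$$\kappa_i\ge(1+C4^{i-n})^{-1}\quad(i\le n),\qquad\kappa_{n+1}\ge c.$$

For bounds in the other direction, write $P=\sum_{i\le n}\widehat P_i\psi_i+P_0$, where $P_0$ vanishes at $x_1,\dots,x_n$. Since $\psi_n$ is a multiple of $\omega_{n-1}h$, the reproducing property makes it orthogonal to $P_0$ in $L_2(\rho)$. Hence

$$\|P_0\|_\rho^2\le\Big\|P-\sum_{i<n}\widehat P_i\psi_i\Big\|_\rho^2\le C\Big(\|P\|_\rho^2+\sum_{i<n}\widehat P_i^2\Big).$$

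For $j>n$, (14) and (15) give

$$t_jP_0(x_j)^2\le t_j\omega_n(x_j)^2F_{m,n}(x_j)\|P_0\|_\rho^2\le Cw_j\|P_0\|_\rho^2.$$

Evaluating the decomposition at $x_j$ and using (17), we get $\widehat P_j^2\le C4^{n-j}(\|P\|_\mu^2-\widehat P_j^2)$. Evaluating it at $x_{n+1}$ and solving for $\widehat P_n$, we get $\widehat P_n^2\le C(\|P\|_\mu^2-\widehat P_n^2)$. Altogether,

$$\kappa_j(1-\kappa_j)\le C4^{-|j-n|}\ \text{ for all }j,\qquad\kappa_j(1-\kappa_j)\ge c_0\ \text{ for }j=n,n+1,\tag{18}$$

with $c_0>0$ absolute. This bounds the sum in (b).

*Step 3: the determinant.* Put $a=n$, $a'=n+1$, and

$$\kappa_{ij}=\sqrt{t_it_j}\,K_m(x_i,x_j),\qquad r_i=\sqrt{t_i}\,K_m(x_i,\cdot),\qquad\gamma^2=\sum_{j\ne a}\kappa_{aj}^2+\sum_{j\ne a'}\kappa_{a'j}^2.$$

The reproducing property says that

$$\int r_ir_l\,d\rho+\sum_j\kappa_{ij}\kappa_{lj}=\kappa_{il}.\tag{19}$$

It follows that $\gamma\le1$, that $\|r_a\|_\rho^2$ and $\|r_{a'}\|_\rho^2$ are at least $c_0-\gamma^2$, and that $|\int r_ar_{a'}\,d\rho|\le2\gamma$.

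Consider the Gram matrix of $(x-x_a)r_a$ and $(x-x_{a'})r_{a'}$ for the positive measure $\tilde\rho=\rho/((x-x_a)(x-x_{a'}))$. Its diagonal entries are at least $(c_0-\gamma^2)_+/2$, and its off-diagonal entry has modulus at most $2\gamma$. By the Christoffel–Darboux formula its determinant equals

$$(x_a-x_{a'})^2\kappa_{aa'}^2\det\int uu^\top d\tilde\rho.$$

Since $\tilde\rho\le C(1+x^2)^{-1}\mu$, (5) bounds this determinant by $C\gamma^2$. Thus $(c_0-\gamma^2)_+^2\le C\gamma^2$, which forces $\gamma\ge c$.

By (19), $\kappa_{ij}^2\le\kappa_j(1-\kappa_j)$ for $i\ne j$. So by (18), the terms with $|j-n|\le C$ account for at least half of $\gamma^2$. Hence $\kappa_{ij}^2\ge c$ for some pair with $0<|i-j|\le C$. For this pair $|x_i-x_j|\ge c$, and (3) gives $\det W(J)\ge c$. ■

We now return to the cells. For each cell $Q$, map its gap increasingly and affinely onto $(-1,1)$, so that $Q$ becomes $[-3,1)$. Let $J_Q$ and $x_{Q,j}$ correspond to $J$ and $x_j$.

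Suppose we are given a finite measure on $E$, possibly zero, and numbers $t_Q>0$ and $M_Q\ge2$ with $\sum_Q\sqrt{M_Q}\,t_Q<\infty$. Form $\mu$ by adding masses $t_{Q,j}$ at the points $x_{Q,j}$. Call the masses *admissible* if $t_{Q,1}=t_Q$ and each $t_{Q,n+1}$ lies in the interval in (12) with $M=M_Q$. In that case

$$\mu(J_Q)\le2\sqrt{M_Q}\,t_Q.\tag{20}$$

Let $\rho_Q$ be the part of $\mu$ outside the gap of $Q$, in the rescaled variable. Say that $Q$ is *active* in degree $m$ if $m\ge m_1$ for the pair $(\rho_Q,t_Q)$.

**Lemma 5** *Suppose that $\int x^{-2}d\rho_Q\le M_Qt_Q$ for every $Q$ and all admissible masses. Then there are admissible masses such that, for every $m$,*

$$\Lambda_m(\mu)\le Ck+C\max_Q\sqrt{\log M_Q},$$

*where the maximum is over the cells all of whose strict ancestors are active in degree $m$.*

**Proof.** *Step 1: simultaneous tuning.* The admissible masses form a countable product of compact intervals. To each point of this product assign the product of the sets $\Theta_{n+1}$, computed from $\rho_Q$ and $t_{Q,n}$, after projecting each of them onto its interval in (12). The values of this correspondence are nonempty, compact and convex.

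The moments of $\rho_Q$, and hence its kernels, depend continuously on the masses by (20). Also, $b_n<1$ just before the smallest threshold and $b_n>1$ at the largest. So a small perturbation creates no new threshold, and the correspondence has a closed graph.

A correspondence with closed graph and nonempty convex values, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg, 1952). At a fixed point, Lemma 4(a) and induction on $n$ show that the projections have no effect. Thus every gap is tuned, and Lemma 4(b) applies to every cell.

*Step 2: decay along generations.* Fix $m$. For an active cell, Lemma 4(b) and (3) give $\det W(J_Q)\ge c|Q|^2$. This implies $\int_{J_Q}K_m(x,x)\,d\mu\ge c$. The total integral is $m$, so only finitely many cells are active.

We have $W(J_Q)\le W(Q)$, and $\det W(Q)\le|Q|^2/4$ by (5). So for an active cell the eigenvalues of $W(Q)^{-1}W(J_Q)$ lie in $[0,1]$ and their product is at least $c$. Consequently, for an absolute $\lambda\in(0,1)$,

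$$W(Q\setminus J_Q)\le\lambda W(Q)\qquad\text{for every active }Q.\tag{21}$$

Call a cell *reached* if all its strict ancestors are active. Let $\Omega_g$ be the union of the reached cells of generation $g$, and put $\Delta_g=\Omega_g\setminus\Omega_{g+1}$. The sets $\Delta_g$ partition $[0,1)$.

*Step 3: diagonal blocks.* Call *blocks* the sets $J_Q$ with $Q$ reached and active, together with the reached cells that are not active. The blocks are disjoint and carry $\mu$.

On a block $J_Q$, the operator with kernel $|K_m|$ is represented by the matrix $(|\kappa_{ij}|)$. Its diagonal entries are at most $1$. By (19), its off-diagonal part has squared Hilbert–Schmidt norm at most $\sum_j\kappa_j(1-\kappa_j)\le C$.

On an inactive block $Q$, the squared Hilbert–Schmidt norm is at most $\int_QK_m(x,x)\,d\mu\le C\log M_Q$. So pairs of points in a common block contribute at most $C\max_Q\sqrt{\log M_Q}$ to $\Lambda_m$.

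*Step 4: the remaining pairs.* Almost every other pair $x,y$ lies in two different pieces of some reached active cell $Q$, the pieces being $J_Q$ and the children of $Q$. The mass of each cell lies in its first four fifths, so $|x-y|\ge2^{-k}|Q|/5$.

For $0\le j\le k$, join each dyadic subinterval of $Q$ of length $2^{-j}|Q|$ to its right neighbour, and intersect the result with $Q$. This gives a family $\mathcal I(Q)$ of intervals with overlap at most $2(k+1)$. Some $I\in\mathcal I(Q)$ contains $x$ and $y$ and has $|I|\le10|x-y|$. Let $\phi_I$ be the function in (4) for $w=1_I$. By (4) and (5),

$$|K_m(x,y)|\le5\,\phi_I(x)\phi_I(y).$$

Let $g$ be the generation of $Q$. The set $I\cap\Omega_{g+1}$ is a union of children of $Q$. Iterating (21) gives $W(I\cap\Omega_{g+i})\le\lambda^{i-1}W(I)$. Hence $\|\phi_I1_{\Delta_{g+i}}\|_\mu^2\le2\lambda^{i-1}$ for $i\ge0$. For $f\ge0$, the Cauchy–Schwarz inequality yields

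$$\Big(\int f\phi_I\,d\mu\Big)^2\le C\sum_{i\ge0}\lambda^{i/2}\|f1_{I\cap\Delta_{g+i}}\|_\mu^2.$$

Sum over $I\in\mathcal I(Q)$, over the reached active cells of generation $g$, and over $g$. The result is at most $Ck\|f\|_\mu^2$. The kernel $|K_m|$ is symmetric and nonnegative, so this bound on its quadratic form completes the proof. ■

**PROOF OF THEOREM 2.**

Take the zero measure on $E$, $t_Q=|Q|$ and $M_Q=256$. By (20), the mass of each gap is at most $64$ times its length. So the total mass is at most $64$.

Let $y_Q$ be the centre of the gap of $Q$. If $[y_Q-r,y_Q+r]$ meets $J_{Q'}$ with $Q'\ne Q$, then $|Q'|\le5r$, because $y_Q$ is outside the gap of $Q'$. That gap therefore lies in $[y_Q-4r,y_Q+4r]$. The gaps are disjoint, so the mass outside $J_Q$ within distance $r$ of $y_Q$ is at most $512r$. Hence

$$\int x^{-2}d\rho_Q\le\Big(\frac{|Q|}4\Big)^2\int_{|Q|/4}^\infty\frac{2\cdot512r}{r^3}\,dr=256|Q|=M_Qt_Q.$$

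Lemma 5 gives $\Lambda(\mu)\le Ck$. After normalization, $\mu(Q)\ge|Q|/64$ for every cell.

Condition A.2 holds because $\alpha_m(1)=1$, and A.3 holds because $\mu$ is finite. Condition A.4 follows once we show that $\int_{|x-y|>r}|K_m(x,y)|\,\mu(dy)$ tends to zero in $L_2(\mu)$ for each $r>0$. By the Christoffel–Darboux formula and $a_m\le1$, its norm is at most

$$r^{-1}\big(\|p_m\|_{L_1(\mu)}+\|p_{m-1}\|_{L_1(\mu)}\big).$$

By Bessel's inequality, $p_m\to0$ at every atom. The sequence is bounded in $L_2(\mu)$ and $\mu$ is purely atomic, so $p_m\to0$ in $L_1(\mu)$. ■

**PROOF OF COROLLARY 2.**

The upper bound is Theorem 1. For the lower bound, take $k=\lfloor L/C\rfloor$ in Theorem 2. ■

**PROOF OF THEOREM 3.**

In this proof constants may depend on $k$ and $\varepsilon$, and we assume $\varepsilon\le1$. Take the measure $\sigma$ on $E$. For $Q$ of generation $g$, put

$$M_Q=M(g+1)^4,\qquad t_Q=\beta\,\sigma(Q)/M_Q.$$

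Here $\beta=\beta(k)$ is specified below, and $M\ge2$ satisfies $4\beta/\sqrt M\le\varepsilon$. By (20), admissible masses add at most $\varepsilon\sigma(Q)$ inside any cell $Q$. In particular $\mu(Q)\le2\sigma(Q)$.

For $i\ge1$, the mass in the $i$-th ancestor of $Q$ but outside the $(i-1)$-th is at most $2\cdot2^{(k-1)i}\sigma(Q)$. It lies at distance at least $2^{k(i-1)}|Q|/5$ from the centre of the gap of $Q$. Summing over $i$, and including $Q$ itself, gives $\int x^{-2}d\rho_Q\le\beta\sigma(Q)$ for some $\beta$ depending only on $k$. With this $\beta$, Lemma 5 applies. It remains to show that active cells have generation $O(\log m)$.

The self-similar set $E$ is uniformly perfect. The Green function of the complement of such a set, with pole at infinity, is at most $C\operatorname{dist}(z,E)^\vartheta$ for some $\vartheta>0$ (Lithner, 1994; see Białas and Volberg, 1993, for the ternary set).

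Put $r=m^{-1/\vartheta}$ and let $P\in\mathcal P_m$. The Bernstein–Walsh inequality gives $|P|\le C\max_E|P|$ within distance $r$ of $E$. By Cauchy's estimate, $|P|\ge\frac12\max_E|P|$ within distance $cr$ of a point where the maximum is attained. That neighbourhood has $\sigma$-measure at least $cr$. Therefore

$$|P(x)|^2\le Cr^{-1}\|P\|_{L_2(\sigma)}^2\qquad\text{whenever }\operatorname{dist}(x,E)\le r.$$

The part of $\mu$ outside any gap dominates $\sigma$. So an active cell must satisfy $|Q|>r$ or $t_Q\ge cr$. Both $|Q|$ and $t_Q$ are at most $C2^{-g}$, which gives $g\le C\log m$ for $m\ge2$. The maximum in Lemma 5 is then $O(\sqrt{\log\log m})$.

Finally, adding countably many atoms to $\sigma$ leaves its Hausdorff dimension equal to $1-1/k$. ■
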